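# Kernelizing full rank matrix updates: how many products, and how long?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the instances are symmetric $n\times n$ matrices of high rank, the natural kernel is the trace of a product of instances, and a kernelizable linear algorithm predicts with a linear combination of such products. We ask how many products are needed, and how long they must be, to learn an eigenvector shared by the instances.

We show that $O(n\sqrt{\ln(T/\delta)})$ randomly chosen products give $O(\ln n)$ mistakes in $T$ trials, with probability $1-\delta$. Our main result is that this trade-off is essentially optimal. If the length of the products and the number of mistakes are $n^{o(1)}$, then $n^{-o(1)}\min\{n\sqrt{\ln(1/\delta)},n^2\}$ products are necessary. Deterministic algorithms thus need $n^{2-o(1)}$ products, although $n$ suffice for commuting instances.

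For traces of at most $k$ factors, we prove an online, noncommutative form of Rao's bound for orthogonal arrays. It shows that the optimal mistake bound is $\Theta(n^{1/\lfloor k/2\rfloor})$ for fixed $k$, and gives its exact value in several infinite families.

**Keywords:** Kernelization, multiplicative updates, trace kernels, mistake bounds, orthogonal arrays.

## 1. Introduction

Warmuth, Kotłowski and Zhou [WKZ14] characterized the kernelizable linear algorithms for instances $xx'$. Their parameter has the form $cI+\sum_{i,j}C_{ij}x_ix_j'$, and they include the Matrix Exponentiated Gradient algorithm [TRW05]. Instances of higher rank are handled by splitting them into outer products. For $T$ instances of full rank this takes $(nT)^2$ coefficients.

Many feature maps of high rank have a cheap kernel of another kind. If $\Phi(x)=A(x_1)\otimes\dots\otimes A(x_r)$ for small symmetric matrices $A(\cdot)$, then

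$$\operatorname{tr}\big(\Phi(x^1)\cdots\Phi(x^j)\big)=\prod_{i=1}^r\operatorname{tr}\big(A(x^1_i)\cdots A(x^j_i)\big).$$

The choice $A(x_i)=\operatorname{diag}(1,x_i)$ gives the monomial expansion that [WKZ14] discuss for DNF formulas. With such a *trace kernel*, we can store the parameter as a linear combination of products of past instances and never decompose an instance. A prediction then costs one kernel evaluation per product.

We determine how large this representation has to be. Our test problem is the matrix version of learning with a perfect expert: there is an unknown unit vector $v$ with $X_tv=\ell_tv$ for every instance $X_t$ and its label $\ell_t=\pm1$. Without restrictions, the optimal mistake bound is $\lfloor\log_2n\rfloor$. The table shows how many products are needed for $n^{o(1)}$ mistakes, when the products have length $n^{o(1)}$ and the number of trials is polynomial.

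| Instances | Deterministic | Failure probability $\delta\le1/2$ |
|---|---|---|
| commuting (the vector case) | $\Theta(n)$ | $\Theta(n)$ |
| arbitrary symmetric | $n^{2-o(1)}$ | $n^{\pm o(1)}\min\{n\sqrt{\ln(1/\delta)},\,n^2\}$ |

Passing from vectors to matrices therefore squares the cost of deterministic kernelization, and randomization removes this penalty.

We also determine how long the products must be. Traces of $2m+1$ factors give the same rate as traces of $2m$ factors, and $O(\ln n)$ mistakes require $\Theta(\ln n)$ factors. Some answers are exact. For example, in dimension $2048$, with traces of at most six factors, the optimal mistake bound is $23$.

### Relationship to previous work

Traces of two factors are the usual dot products between vectorized instances. For these, Hadamard matrices give lower bounds linear in $n$ [WV05], and limiting the number of terms is the subject of budget Perceptrons [DSS08]. The bound $q>n/4$ in Theorem 4.1 is this familiar argument. Commuting instances cannot give a superlinear bound, because their products span at most $n$ dimensions. Khardon, Roth and Servedio [KRS05] proved that simulating Winnow over monomials is computationally hard. That result concerns one algorithm and one feature map. Our bounds are unconditional worst case bounds for all linear algorithms.

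Kernels with more than two arguments were used for $\ell^p$ regularization in [SSR18]. The matrix $p$-norm Perceptron is from [CCG08], and related regret bounds are in [KST12, BL26]. Expanding the parameter of this algorithm after $i$ mistakes gives $i^{p-1}$ products. At its mistake bound this is at least $n^{2-2/p}$. Our randomized algorithm compresses the expansion by discrepancy halving, a known coreset technique [PT18, DM24], using the Gram–Schmidt walk [BDGL18]. The main work of this paper is the matching lower bound. We know of no earlier superlinear lower bound on the number of products, nor of mistake lower bounds for kernels of order above two.

### Outline of the paper

Section 2 defines the model. Sections 3 and 4 give the upper and the lower bound on the number of products, and Section 5 treats their length. Section 6 lists open problems. Two probabilistic constructions are in the appendix.

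## 2. Kernelization via traces

We write $A'$ for the transpose, $\|A\|$ for the spectral norm and $\|A\|_F$ for the Frobenius norm. The symbol $\|\cdot\|_p$ denotes the Schatten norm of a matrix and the $\ell_p$ norm of a vector. Constants in $O(\cdot)$ are absolute, and $n,k\ge2$ throughout.

*Instances* are real symmetric $n\times n$ matrices with $\|X\|\le1$. In trial $t$ the algorithm receives $X_t$, outputs a real number $\hat\ell_t$, and then receives the label $\ell_t\in\{\pm1\}$. It makes a *mistake* if $\ell_t\hat\ell_t\le0$. The example sequence is fixed before the algorithm tosses its coins.

A sequence has *margin* $\gamma>0$ if some density matrix $D$ satisfies $\ell_t\operatorname{tr}(DX_t)\ge\gamma$ for all $t$. It is *consistent* if it has margin $1$. Equivalently, some unit vector $v$ satisfies $X_tv=\ell_tv$ for all $t$.

By classical facts, traces give the right extension of the kernelizability notion of [WKZ14]. Two tuples of symmetric matrices are related by $X_t\mapsto UX_tU'$, with $U$ orthogonal, iff all their corresponding products have equal traces [Pro76]. Hence an algorithm is rotationally invariant iff it depends on the instances only through these traces. If it is also deterministic and linear, then its symmetric weight matrix commutes with every orthogonal matrix that commutes with the past instances. By the double commutant theorem, the weight matrix is then a linear combination of their products. For instances $x_ix_i'$, every nonempty product is a multiple of some $x_ix_j'$ and the empty product is $I$, which recovers the form above.

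We measure two resources.

**Definition 2.1.** An algorithm is *$(q,k)$-sparse* if, before seeing $X_t$, it chooses a linear combination $W_t$ of at most $q$ products of earlier instances, each with fewer than $k$ factors, and then outputs $\operatorname{tr}(W_tX_t)$. The choice may be random and may depend arbitrarily on the earlier examples.

**Definition 2.2.** An algorithm, linear or not, has *order $k$* if its output depends on the data only through the past labels and the traces of products of at most $k$ instances, including the current one.

Factors may repeat in both definitions. Note that only the symmetric part of $W_t$ affects the output.

## 3. A linear number of products suffices

We use two published results. The first is the smoothness of Schatten norms [BCL94, KST12]. For even $k$ and symmetric matrices $S\ne0$ and $Z$,

$$\|S+Z\|_k^2\le\|S\|_k^2+2\|S\|_k^{2-k}\operatorname{tr}(S^{k-1}Z)+(k-1)\|Z\|_k^2.\tag{3.1}$$

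The second is the Gram–Schmidt walk [BDGL18, Theorem 1.3]. Given Euclidean vectors $u_i$ of norm at most $1$, it samples signs $\epsilon_i$ in polynomial time such that $\mathbb E\exp\langle\theta,\sum_i\epsilon_iu_i\rangle\le\exp(20\|\theta\|_2^2)$ for all $\theta$.

**Lemma 3.1.** *Let $B$ be a random matrix with mean $W$ and $\|B\|_F^2\le s$, and let $q$ be a power of two. One can sample an average $\widehat W$ of $q$ values of $B$ such that, for every symmetric $Z$ with $\|Z\|_F^2\le s$ and every $u>0$,*

$$\Pr\big[\operatorname{tr}((W-\widehat W)Z)>u\big]\le\exp\big(-q^2u^2/(110s^2)\big).$$

*Proof.* Draw $q^2$ independent copies of $B$. By Hoeffding's lemma, the error of their average in direction $Z$ is subgaussian with variance proxy $s^2/q^2$.

To pass from $2h$ matrices to $h$, run the walk on the differences $(B_{2i-1}-B_{2i})/(2\sqrt s)$, and keep one matrix from each pair according to its sign. The average changes by $\frac1{2h}\sum_i\epsilon_i(B_{2i-1}-B_{2i})$. In direction $Z$, this change is conditionally subgaussian with variance proxy $40s^2/h^2$.

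Halve until $q$ matrices remain. The variance proxies sum to at most $(1+160/3)s^2/q^2\le55s^2/q^2$. □

**Theorem 3.2.** *Let $k$ be even and $0<\delta\le1/2$. Consider sequences of length $T$ with margin $\gamma$ and $\|X_t\|_F^2\le s$, where $s\ge1$. There is a $(q,k)$-sparse algorithm with*

$$q=O\big(s\gamma^{-k}\sqrt{\ln(T/\delta)}\big)$$

*that makes fewer than $2(k-1)s^{2/k}/\gamma^2$ mistakes with probability at least $1-\delta$. The same mistake bound holds deterministically with $q=n(n+1)/2$, and with $q=n$ if the instances commute.*

*Proof.* Let $Z_i$ be the matrix $\ell_tX_t$ from the trial of the $i$th mistake, and let $S_i=Z_1+\dots+Z_i$. The matrix $(S_i/i)^{k-1}$ is the mean of a product of $k-1$ independent uniform draws from $Z_1,\dots,Z_i$. Every such product has squared Frobenius norm at most $s$.

Start with the weight matrix $0$. After mistake $i$, apply Lemma 3.1 to $(S_i/i)^{k-1}$, and predict with the result until the next mistake. Let $q$ be the least power of two above $21s\gamma^{-k}\sqrt{\ln(T^2/\delta)}$. There are at most $T$ draws and $T$ examples. So with probability $1-\delta$, no draw underestimates by more than $\gamma^k/2$ in any direction $\ell_tX_t$.

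On this event, $\operatorname{tr}(S_i^{k-1}Z_{i+1})\le\gamma^ki^{k-1}/2$. Also $\|S_i\|_k\ge\operatorname{tr}(DS_i)\ge\gamma i$. Hence (3.1) gives

$$\|S_{i+1}\|_k^2\le\|S_i\|_k^2+\gamma^2i+(k-1)s^{2/k},$$

which also holds for $i=0$. Summing, $\gamma^2i^2\le\gamma^2i(i-1)/2+i(k-1)s^{2/k}$, and the mistake bound follows.

For the deterministic claims, use $(S_i/i)^{k-1}$ itself, and express it in a basis chosen from the symmetric parts of its products. These span at most $n(n+1)/2$ dimensions, and at most $n$ in the commuting case. □

Note that the halving only needs inner products between products of instances. The randomized algorithm therefore has order $2k-2$, and each update takes polynomially many kernel evaluations. Its guarantee does not involve the dimension, and $s$ can be any bound on the rank. For consistent sequences, $s=n$ and $k=2\lceil\ln n\rceil$ give fewer than $4e\lceil\ln n\rceil$ mistakes with $O(n\sqrt{\ln(T/\delta)})$ products.

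## 4. The lower bound on the number of products

Throughout this section, $M\ge1$ is an integer and

$$\Lambda=\exp\sqrt{\ln n\,\ln(kM)}.$$

If $kM=n^{o(1)}$, then $\Lambda=n^{o(1)}$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0\le\delta\le1/2$. Suppose that on every consistent sequence of length $2M$, a $(q,k)$-sparse algorithm makes fewer than $M$ mistakes with probability at least $1-\delta$. Then*

$$q\ge\Lambda^{-C}\min\big\{n\sqrt{\ln(1/\delta)},\ n^2\big\}.$$

*Moreover $q>n/4$, even if the guarantee is only assumed for diagonal instances.*

For $\delta=0$ the minimum is $n^2$. Together with Theorem 3.2, this proves the table in the introduction. The two bounds match up to $n^{o(1)}$ whenever $k$ is even, $M\ge2kn^{2/k}$ and $kM=n^{o(1)}$.

A *word* is a finite sequence of letters from $\{1,\dots,M\}$. It is *reduced* if adjacent letters differ. For $w=a_1\cdots a_l$ we write $R_w=R_{a_1}\cdots R_{a_l}$. The key to the theorem is a single tuple of $N\times N$ matrices in which every collection of nearly $N^2$ short words is robustly independent.

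**Lemma 4.2.** *Let $kM\le n$ and $1\le q\le2n^2$. There are symmetric orthogonal matrices $R_1,\dots,R_M$ of size $N\le\Lambda^{O(1)}\sqrt q$ such that*

$$\Big\|\sum_wc_wR_w\Big\|_1\ge2\|c\|_1$$

*for every real vector $c$ supported on at most $q$ reduced words of length less than $k$.*

We first deduce the theorem from the lemma.

*Proof of Theorem 4.1.* The proof has two parts. Each uses a random consistent sequence with all labels $+1$ and $v=e_1$. By averaging, the guarantee of the algorithm applies to such sequences.

*Part 1: $q>n/4$.* Let $n_0>n/2$ be the largest power of two not exceeding $n$. Let the diagonal of $X_t$ be an independent uniform row of the Sylvester–Hadamard matrix of size $n_0$, padded with zeros. The rows are orthogonal and form a group under entrywise multiplication. Hence the output is zero unless the new row is one of the at most $q$ rows given by the products in $W_t$.

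If $q\le n/4$, each trial is therefore a mistake with conditional probability above $1/2$. Then at least $M$ of the $2M$ trials are mistakes with probability above $1/2$, a contradiction.

*Part 2: the trade-off.* Taking $C\ge2$, we may assume $kM\le n$ and $q\le n^2$. Then $M\le\Lambda$. Apply Lemma 4.2 with $2q$ in place of $q$, and let $\mu=\lfloor(n-1)/(MN)\rfloor$. If $\mu=0$, then $n\le MN\le\Lambda^{O(1)}\sqrt q$ and we are done. Otherwise $\mu\ge n/(2MN)$.

Let $\sigma_t$ be random signs, and let $g_t$ be standard Gaussian vectors in the space of symmetric $N\times N$ matrices with the Frobenius inner product, all independent. Put $\Gamma_t=g_t/(8\sqrt N)$ if this matrix has spectral norm at most $1$, and $\Gamma_t=0$ otherwise. For $t\le M$ define

$$X_t=(1)\oplus\bigoplus_{b=1}^M(I_\mu\otimes Y_{t,b})\oplus0,\qquad Y_{t,b}=\begin{cases}0&b<t,\\ \Gamma_t&b=t,\\ \sigma_tR_t&b>t.\end{cases}$$

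For $t>M$ let $X_t=I$.

Condition on the history up to and including the choice of $W_t$, where $t\le M$. Write $W_t=p(X_1,\dots,X_{t-1})$ for a noncommutative polynomial $p$. Averaging $p$ with its reversal preserves the output and leaves at most $2q$ terms. The matrix $A=p(\sigma_1R_1,\dots,\sigma_{t-1}R_{t-1})$ is then symmetric, and

$$\hat\ell_t=p(1,\dots,1)+\mu\operatorname{tr}(A\Gamma_t)+\mu(M-t)\sigma_t\operatorname{tr}(AR_t).\tag{4.1}$$

Deleting pairs of equal adjacent letters changes neither $A$ nor $p(1,\dots,1)$. The $\sigma_a$ only change the signs of coefficients. Lemma 4.2 therefore gives $\|A\|_1\ge2|p(1,\dots,1)|$.

Let $E=\{g:\|g\|\le4\sqrt N,\ \operatorname{tr}(Ag)\le0\}$. Since $\mathbb E\|g_t\|\le2\sqrt N$, Markov's inequality and symmetry give $\Pr[g_t\in E]\ge1/4$. Put $h=-(4\sqrt N/\mu)\operatorname{sign}(A)$. If $g_t\in E+h$, then $\Gamma_t$ is not truncated, and $\mu\operatorname{tr}(A\Gamma_t)\le-\|A\|_1/2$. The first two terms of (4.1) then have a nonpositive sum.

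A change of measure and the Cauchy–Schwarz inequality give

$$\Pr[g_t\in E]=\mathbb E\Big[\mathbf 1_{E+h}(g_t)\,e^{\langle g_t,h\rangle-\|h\|_F^2/2}\Big]\le\Pr[g_t\in E+h]^{1/2}\,e^{\|h\|_F^2/2},$$

and $\|h\|_F^2\le16N^2/\mu^2$. Independently of $g_t$, the last term of (4.1) is nonpositive with probability at least $1/2$. So trial $t$ is a mistake with conditional probability at least $\frac1{32}e^{-16N^2/\mu^2}$.

The probability that all of the first $M$ trials are mistakes is at most $\delta$. Hence $\delta>0$, and

$$\ln\frac1\delta\le M\ln32+\frac{64M^3N^4}{n^2}\le\Lambda^{O(1)}\frac{q^2}{n^2},$$

where the last step uses Part 1. □

It remains to prove Lemma 4.2. We first encode words as tensors of low degree, then turn these tensors into matrices, and finally realize those matrices as Taylor coefficients of products of orthogonal matrices. Under the assumptions of the lemma, put

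$$J=1+\lfloor\ln q/\ln\Lambda\rfloor,\qquad\eta=1/(12k^{J+3}M\Lambda).$$

We have $2\le kM\le\Lambda\le n$ and $J\le4\ln n/\ln\Lambda$. Therefore

$$(kM)^J\le\Lambda^4,\qquad\text{and}\qquad 2^J,\ 1/\eta,\ \ln n\ \le\ \Lambda^{O(1)}.\tag{4.2}$$

### From words to tensors

Suppose that each letter is assigned a perfect matching of a vertex set $\mathcal V$. A word $w$, read from left to right, then defines a path from any vertex $x$ to a vertex $xw$. The next lemma is proved in the appendix.

**Lemma 4.3.** *There are $M$ perfect matchings of a set of $V\le\Lambda^{O(1)}$ vertices such that, for any two distinct reduced words $u,\tilde u$ of length at most $k$, at most $\eta V$ vertices $x$ satisfy $xu=x\tilde u$.*

Let $\mathcal E$ be the set of edges, where edges of different letters count as different. Orient each edge arbitrarily. Suppose that the path of $w$ from $x$ uses the edges $f_1,\dots,f_l$ in directions $\epsilon_1,\dots,\epsilon_l\in\{\pm1\}$. Its *signature* [Che57] is the formal series

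$$\exp(\epsilon_1\xi_{f_1})\cdots\exp(\epsilon_l\xi_{f_l})\tag{4.3}$$

in noncommuting variables $\xi_e$.

A *cell* is a tuple $(z;e_1,\dots,e_j)$ with $z\in\mathcal V$, $e_i\in\mathcal E$ and $0\le j\le J$. We define a vector $s_x(w)$ indexed by cells. Its entry is the coefficient of $\xi_{e_1}\cdots\xi_{e_j}$ in (4.3) if $z=xw$, and is zero otherwise. For $l<k$,

$$\|s_x(w)\|_1\le\sum_{j\le J}l^j/j!\le(1+l)^J\le k^J.\tag{4.4}$$

Arvind et al. [AJMR17] isolate one of $q$ monomials by marking $\log_2q$ of its positions. The next proof adapts this idea. A marked edge also carries a hash of the prefix that precedes it, so $J$ marks suffice, and they isolate most of the coefficient mass simultaneously.

**Lemma 4.4.** *For every $c$ as in Lemma 4.2, there is a vertex $x$ with*

$$\Big\|\sum_wc_ws_x(w)\Big\|_2\ge\frac{\|c\|_1}{2\sqrt q}.$$

*Proof.* Let $\mathcal W$ be the support of $c$. Let $\nu(u)$ be the number of words in $\mathcal W$ that have $u$ as a prefix. Prefixes may be empty or equal to the whole word.

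Call $\bar ua$, where $a$ is a letter, a *successor* of $u$ if $u$ is a prefix of $\bar u$, $\nu(\bar u)>\nu(u)/\Lambda$, and $\nu(\bar ua)\ge1$. There are fewer than $\Lambda$ possible $\bar u$ of each length, so $u$ has at most $kM\Lambda$ successors.

For $w\in\mathcal W$, let $u_0$ be the empty word. While $u_i\ne w$, let $u_{i+1}$ be the longest prefix of $w$ that is a successor of $u_i$. It exists because the prefix one letter longer than $u_i$ qualifies. If $u_{i+1}\ne w$, then maximality gives $\nu(u_{i+1})\le\nu(u_i)/\Lambda$. The process therefore ends with $u_j=w$ for some $j\le J$.

Let $e_x(u)$ be the last edge on the path of $u$ from $x$. The *cell of $w$* is $(xw;e_x(u_1),\dots,e_x(u_j))$. Let $\mathcal C_x$ be the set of the at most $q$ cells of words in $\mathcal W$.

Call $x$ *good* for $w$ if both of the following hold:

1. The path of $w$ from $x$ repeats no vertex.
2. If $u$ is a successor of a prefix of $w$, and $e_x(u)$ lies on this path, then $u$ is a prefix of $w$.

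Choose $x$ uniformly. By Lemma 4.3, condition 1 fails with probability at most $k^2\eta$. Two distinct reduced words can have the same last edge only if they have the form $ua$ and $\tilde ua$, with $xu\in\{x\tilde u,x\tilde ua\}$. Here $u\ne\tilde u$, and $u\ne\tilde ua$ because $ua$ is reduced. So this has probability at most $2\eta$. Condition 2 involves at most $k\cdot kM\Lambda\cdot k$ such pairs. In total, $x$ is bad for $w$ with probability at most $3k^3M\Lambda\eta$.

Suppose that $x$ is good for $w$. By condition 1, the entry of $s_x(w)$ at the cell of $w$ is $\pm1$. Now suppose that $s_x(w)$ is nonzero at the cell of some $\tilde w\in\mathcal W$, with marked prefixes $\tilde u_i$. Then all edges $e_x(\tilde u_i)$ lie on the path of $w$. By condition 2 and induction on $i$, each $\tilde u_i$ is a prefix of $w$. In particular $\tilde w$ is a prefix of $w$. Since also $x\tilde w=xw$, condition 1 gives $\tilde w=w$.

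Thus the vectors $s_x(w)$ with $x$ good for $w$ restrict on $\mathcal C_x$ to signed unit vectors at distinct coordinates. By (4.4), the restriction of $\sum_wc_ws_x(w)$ to $\mathcal C_x$ has $\ell_1$ norm at least

$$\|c\|_1-2k^J\sum_{w:\ x\text{ bad for }w}|c_w|.$$

By the choice of $\eta$, the mean of this quantity is at least $\|c\|_1/2$. Choose an $x$ that attains at least the mean, and apply the Cauchy–Schwarz inequality on $\mathcal C_x$. □

### From tensors to orthogonal matrices

Given $d\times d$ matrices $G^{(i)}_e$, for $e\in\mathcal E$ and $1\le i\le J$, and a tensor $b\in\mathbb R^{\mathcal E^j}$, write

$$G_b=\sum_{e_1,\dots,e_j}b_{e_1\dots e_j}\,G^{(1)}_{e_1}\cdots G^{(j)}_{e_j}.$$

For $j=0$ this means $bI$. The next lemma is also proved in the appendix.

**Lemma 4.5.** *Let $\mathcal L$ be a finite family of subspaces of dimension at most $q$, each contained in some $\mathbb R^{\mathcal E^j}$ with $j\le J$. Suppose that*

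$$d\ge C_1^J\big(\sqrt q\,\ln(2|\mathcal E|)+\sqrt{\ln|\mathcal L|}\big),$$

*where $C_1$ is a sufficiently large absolute constant. Then there are matrices with $\|G^{(i)}_e\|\le3$ such that $\|G_b\|_1\ge\frac1436^{-J}d\,\|b\|_2$ for all $b$ in all of these subspaces.*

*Proof of Lemma 4.2.* Let $s_{x,z,j}(w)\in\mathbb R^{\mathcal E^j}$ be the part of $s_x(w)$ with end vertex $z$ and degree $j$. Let $\mathcal L$ consist of the spaces $\operatorname{span}\{s_{x,z,j}(w):w\in\mathcal W\}$, for all $x,z,j$ and all admissible supports $\mathcal W$. Then $|\mathcal L|\le V^2(J+1)(M+1)^{kq}$. Put

$$\rho=\frac{(216k)^{-J}}{8\sqrt{q(J+1)V}},\qquad r=\lceil\log_2(2/\rho)\rceil.$$

By (4.2), we have $r\le\Lambda^{O(1)}$, and Lemma 4.5 applies with some $d$ satisfying $4/\rho\le d\le\Lambda^{O(1)}\sqrt q$.

Let $K_e$ be the antisymmetric block matrix, with blocks indexed by $0,\dots,J$, whose block $(i-1,i)$ is $G^{(i)}_e/6$. Its block $(i,i-1)$ is the negative transpose, and its other blocks vanish. Then $\|K_e\|\le1$.

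Define $R_a(\lambda)$ with blocks indexed by $\mathcal V$. For each edge $e$ of letter $a$, oriented from $x$ to $y$, block $(x,y)$ is $\exp(\lambda K_e)$ and block $(y,x)$ is $\exp(-\lambda K_e)$. The other blocks vanish. For real $\lambda$ this matrix is symmetric and orthogonal. Set

$$R_a=\bigoplus_{i=-2rk}^{2rk}R_a(i/k).$$

Its size is $N=(4rk+1)V(J+1)d\le\Lambda^{O(1)}\sqrt q$.

Fix $c\ne0$. By Lemma 4.4 there are $x,z,j$ for which $b=\sum_wc_ws_{x,z,j}(w)$ satisfies

$$\|b\|_2\ge\|c\|_1\big/\big(2\sqrt{q(J+1)V}\big).$$

Let $F(\lambda)$ be sub-block $(0,j)$ of block $(x,z)$ of $\sum_wc_wR_w(\lambda)$. Block $(x,xw)$ of $R_w(\lambda)$ is the series (4.3) evaluated at $\xi_e=\lambda K_e$. Getting from index $0$ to index $j$ takes at least $j$ factors $K_e$, and with exactly $j$ factors every step must go up. Hence

$$F(\lambda)=6^{-j}\lambda^jG_b+O(\lambda^{j+1})\qquad\text{as }\lambda\to0.$$

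Choose an orthogonal $U$ with $\operatorname{tr}(U'G_b)=\|G_b\|_1$, and let

$$g(\lambda)=\operatorname{tr}(U'F(\lambda))\left(\frac{\sin(\lambda/r)}{\lambda/r}\right)^r.$$

For complex $\lambda$, the first factor has modulus at most $d\|c\|_1e^{(k-1)|\operatorname{Im}\lambda|}$. So $g$ is entire, has exponential type at most $k$, and is bounded on the real line. For such functions, Bernstein's inequality [Boa54] states that $\|g^{(i)}\|_\infty\le k^i\|g\|_\infty$, with suprema over the real line. The $j$th derivative at zero therefore gives

$$\|g\|_\infty\ge(6k)^{-J}\|G_b\|_1\ge\rho d\|c\|_1.$$

For real $|\lambda|\ge2r$ we have $|g(\lambda)|\le2^{-r}d\|c\|_1\le\rho d\|c\|_1/2$. Thus $|g|$ attains its maximum in $[-2r,2r]$. Some grid point $\lambda=i/k$ lies within $1/(2k)$ of the maximizer, and Bernstein's inequality for the first derivative gives $|g(\lambda)|\ge\|g\|_\infty/2$ there. Since $F(\lambda)$ is a submatrix of $\sum_wc_wR_w$,

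$$\Big\|\sum_wc_wR_w\Big\|_1\ge\|F(\lambda)\|_1\ge|g(\lambda)|\ge\rho d\|c\|_1/2\ge2\|c\|_1.\qquad\square$$

## 5. The length of the products

We now allow any number of products. Let $\operatorname{opt}_k(n)$ be the optimal mistake bound of deterministic algorithms of order $k$ on consistent sequences.

An *orthogonal array of strength $k$* is a sign matrix in which the entrywise product of any nonempty set of at most $k$ columns sums to zero. Let $L_k(n)$ be the largest number of columns of such an array with at most $n$ rows. Rao [Rao47] proved that an array with $L$ columns has at least $B_k(L)$ rows, where

$$B_{2m}(L)=\sum_{i=0}^m\binom Li,\qquad B_{2m+1}(L)=2\sum_{i=0}^m\binom{L-1}i.$$

We show that a learner can enforce the same inequality on its mistakes, although the instances need not commute and no orthogonality is assumed.

**Theorem 5.1.** *We have*

$$L_k(n)\le\operatorname{opt}_k(n)\le\max\{L:B_k(L)\le n\}.$$

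*The upper bound is achieved by a linear algorithm. Randomized algorithms of order $k$ can be forced to make $L_k(n)/2$ mistakes in expectation.*

*Proof. Part 1: the lower bound.* Take an array with columns $h_t$, and flip columns so that its first row is all ones. Let $X_t=\ell_t\operatorname{diag}(h_t)$, padded with zeros. Every choice of labels is consistent with $v=e_1$.

A nonempty product of at most $k$ instances has trace zero unless every index occurs an even number of times. In that case the labels cancel. So no available trace depends on the labels, and $\hat\ell_t$ depends only on the earlier labels. Choose $\ell_t$ against the output of a deterministic algorithm, and uniformly at random for a randomized one.

*Part 2: the upper bound.* Let $m=\lfloor k/2\rfloor$. Fix an integer $H$ and a matrix $A\succeq0$, and write $\|P\|_A^2=\operatorname{tr}(PAP')$. As before, $Z_i$ is the signed instance of the $i$th mistake, so $Z_iv=v$. Define

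$$P_{i,-1}=0,\qquad P_{0,j}=I,\qquad P_{i+1,j}=P_{i,j}+Z_{i+1}P_{i,j-1}\qquad(j\ge0).$$

Thus $P_{i,j}$ is the sum of all products of at most $j$ of $Z_1,\dots,Z_i$, taken with strictly decreasing indices. In the spirit of the Binomial Weighting algorithm [CFHW96], we use the potential

$$\Psi_i=\sum_{j=0}^m\binom{H-i}j\|P_{i,m-j}\|_A^2.$$

After $i<H$ mistakes, predict with

$$W=\sum_{j=0}^{m-1}\binom{H-i-1}jP_{i,m-j-1}\,A\,P_{i,m-j}'.$$

Expand the squares in $\Psi_{i+1}$, and use $\|Z_{i+1}P\|_A\le\|P\|_A$ and Pascal's rule. This gives

$$\Psi_{i+1}\le\Psi_i+2\operatorname{tr}(WZ_{i+1})\le\Psi_i,$$

because $Z_{i+1}$ comes from a mistake.

Let $B=B_{2m}(H)$, so that $\Psi_0=B\operatorname{tr}A$. If $H$ mistakes occur, then $P_{H,m}'v=Bv$, and so $\Psi_H\ge B^2v'Av$. Hence $H$ mistakes imply

$$B_{2m}(H)\,v'Av\le\operatorname{tr}A.\tag{5.1}$$

Let $L$ be the least integer with $B_k(L)>n$. For $k=2m$, take $A=I$ and $H=L$. Then (5.1) rules out $L$ mistakes, and the products in $W$ have at most $2m-1$ factors.

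For $k=2m+1$, first predict with $I$ until a mistake occurs. Its signed instance $Z_0$ has $\operatorname{tr}Z_0\le0$. Continue as above with $A=I+Z_0$ and $H=L-1$. Now $v'Av=2$ and $\operatorname{tr}A\le n$, so (5.1) rules out $L$ mistakes in total. The products in $W$ have at most $2m$ factors. □

**Corollary 5.2.** *Let $m=\lfloor k/2\rfloor$.*

*(a) We have $\frac12(n/2)^{1/m}\le\operatorname{opt}_k(n)\le m\,n^{1/m}$.*

*(b) If a Hadamard matrix of size $n$ exists, then $\operatorname{opt}_2(n)=n-1$ and $\operatorname{opt}_3(2n)=n$. For even $r\ge4$, we have $\operatorname{opt}_4(2^{2r-1})=2^r-1$ and $\operatorname{opt}_5(2^{2r})=2^r$. Also $\operatorname{opt}_6(2048)=23$ and $\operatorname{opt}_7(4096)=24$.*

*(c) For $r\ge2$, we have $\operatorname{opt}_k(2^r)=r$ iff $k\ge r+1$.*

*(d) For $\log_2n\le M\le n$, the least order that achieves mistake bound $M$ is $\Theta\big(\ln n/\ln(2M/\log_2n)\big)$.*

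*Proof.* The arrays used below can be found in [HSS99].

(a) Duals of extended BCH codes have $2^r$ columns, at most $2^{rm+1}$ rows and strength $2m+1$. For the upper bound, use $B_k(L)\ge\binom Lm\ge(L/m)^m$ for $L\ge m$.

(b) A Hadamard matrix stacked on its negative has strength $3$. The Kerdock code has $2^{2r}$ rows, $2^r$ columns and strength $5$. The extended Golay code has $4096$ rows, $24$ columns and strength $7$. Keeping the rows that start with $+1$ and deleting the first column gives the arrays for the even orders. In every case, $B_k(L+1)$ exceeds the number of rows, where $L$ is the number of columns.

(c) The full cube gives $L_k(2^r)\ge r$, and the even weight code gives $L_r(2^r)\ge r+1$. On the other hand, $B_{r+1}(r+1)>2^r$.

(d) Put $\alpha=M/\log_2n$. If $\alpha\ge4$, use (a) with $m=\lceil\ln n/\ln\alpha\rceil$. If $\alpha<4$, take $m=\lfloor\log_2n\rfloor+1$, for which $B_{2m}(m)=2^m>n$.

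For the lower bound we may assume $k\le\log_2n$. Greedily choose vectors in $\mathbb F_2^{\lfloor\log_2n\rfloor}$ such that any $k$ of them are independent. They define an array of strength $k$. When the process stops, their number $L\ge k$ satisfies $(eL/k)^k>n/2$. Thus $M\ge kn^{1/k}/(2e)$. With $y=(\log_2n)/k$ this reads $2^y/y\le2e\alpha$, so $y=O(\ln2\alpha)$. □

## 6. Conclusion

Instances of high rank can be kernelized through traces of products. For products of length $n^{o(1)}$, we determined up to a factor $n^{o(1)}$ how many of them a linear algorithm needs, at every failure probability. The answer ranges from linear in the dimension, at constant failure probability, to quadratic for deterministic algorithms. We also determined, up to a constant factor, the length needed for any given mistake bound. These are worst case results, and a particular feature map may admit shortcuts.

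Three questions remain open. Theorem 4.1 gives nothing beyond the linear bound when the products have length comparable to $n$, and we do not know whether such products help deterministic algorithms. The theorem also leaves out nonlinear algorithms, which may use the current instance several times within one trace. Finally, Corollary 5.2(a) has a gap of a factor $O(m)$ when the order grows. Noncommuting instances might close this gap even where no suitable orthogonal arrays are known.

## A. Two probabilistic constructions

*Proof of Lemma 4.3.* We use the exposure argument of [BS87]. It suffices that every nonempty reduced word of length at most $2k$ fixes at most a fraction $\eta$ of the vertices.

Take independent uniform perfect matchings of $V_0$ points, where $V_0$ is the least even integer above $10k^2/\eta$. Follow a fixed reduced word from a fixed point, exposing edges as they are needed. As long as no vertex has been repeated, the next edge is unexposed. Its endpoint is uniform on a set that contains all unvisited points. Hence some vertex is repeated with probability at most $4k^2/(V_0-2k)\le\eta/2$. The expected fraction of fixed points is therefore at most $\eta/2$.

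Now take the disjoint union of $h=\lceil5k\ln(M+1)/\eta^2\rceil$ independent copies. By Hoeffding's inequality, a given word fixes more than a fraction $\eta$ of the vertices with probability at most $e^{-h\eta^2/2}$. There are at most $(M+1)^{2k}$ words, so some choice works for all of them. By (4.2), $V=hV_0\le\Lambda^{O(1)}$. □

*Proof of Lemma 4.5.* Let all entries of all $G^{(i)}_e$ be independent $N(0,1/d)$ variables. Put $\varphi(x)=\min\{x,1\}$ and

$$\psi(A)=\sqrt{\operatorname{tr}\varphi(A'A)}.$$

This is the Euclidean norm of the singular values of $A$, truncated at $1$. Hence $\|A\|_1\ge\psi(A)^2$, and $\psi$ is $1$-Lipschitz in the Frobenius norm. Also, $\Sigma\mapsto\operatorname{tr}\varphi(\Sigma)$ is monotone and concave on positive semidefinite matrices.

*Part 1: one factor.* Let $G$ be a $d\times d$ matrix of independent $N(0,1/d)$ entries. Let $\Sigma\succeq0$ satisfy $\operatorname{tr}\varphi(\Sigma)\ge\alpha d$, where $\alpha d^2\ge8$. We claim that

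$$\Pr\big[\psi(G\Sigma^{1/2})<\sqrt{\alpha d}/6\big]\le e^{-\alpha d^2/72}.\tag{A.1}$$

We have $\psi(G\Sigma^{1/2})^2=\operatorname{tr}\varphi(G\Sigma G')$. By monotonicity we may assume $\Sigma\preceq I$ and $\operatorname{tr}\Sigma=\alpha d$. Then

$$\mathbb E\operatorname{tr}(G\Sigma G')=\alpha d,\qquad\mathbb E\operatorname{tr}\big((G\Sigma G')^2\big)=\Big(1+\frac1d\Big)\operatorname{tr}(\Sigma^2)+\frac{(\operatorname{tr}\Sigma)^2}d\le3\alpha d.$$

Since $\varphi(x)\ge x-x^2/4$, the variable $Y=\psi(G\Sigma^{1/2})$ has $\mathbb EY^2\ge\alpha d/4$. It is a $d^{-1/2}$-Lipschitz function of standard Gaussians. So its variance is at most $1/d$, which gives $\mathbb EY\ge\sqrt{\alpha d}/3$. Gaussian concentration now gives (A.1).

*Part 2: a fixed tensor.* Let $\pi=\exp(-36^{-J}d^2/72)$. We show by induction on $j$ that every unit tensor $b\in\mathbb R^{\mathcal E^j}$ satisfies

$$\Pr\big[\psi(G_b)<6^{-j}\sqrt d\,\big]\le(1+|\mathcal E|)^j\pi.\tag{A.2}$$

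For $j=0$ we have $G_b=\pm I$. For $j\ge1$, slice $b$ along its first index into tensors $b_e$. Then $G_b=\sum_eG^{(1)}_eH_e$, where the $H_e$ are independent of the first layer and each $H_e$ has the law of $G_{b_e}$. Given the $H_e$, the matrix $G_b$ has the law of $G\Sigma^{1/2}$, with $\Sigma=\sum_eH_e'H_e$.

By induction, except with probability $|\mathcal E|(1+|\mathcal E|)^{j-1}\pi$, every nonzero slice satisfies $\psi(H_e/\|b_e\|_2)^2\ge36^{1-j}d$. The weights $\|b_e\|_2^2$ sum to one, so concavity gives $\operatorname{tr}\varphi(\Sigma)\ge36^{1-j}d$. Now (A.1) completes the induction.

*Part 3: all tensors.* Let $\varepsilon=\frac12(18\sqrt{|\mathcal E|})^{-J}$. In the unit sphere of each subspace, choose an $\varepsilon$-net with at most $(3/\varepsilon)^q$ points. Recall that $\Pr[\|G\|>3]\le e^{-d/2}$. So the probability that some $\|G^{(i)}_e\|$ exceeds $3$, or that the event in (A.2) occurs at some net point, is at most

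$$J|\mathcal E|e^{-d/2}+|\mathcal L|\,(3/\varepsilon)^q(1+|\mathcal E|)^J\pi.$$

The logarithm of the factor multiplying $\pi$ is $\ln|\mathcal L|+O(qJ\ln(2|\mathcal E|))$. For large $C_1$ the total is therefore below $1$, and the condition $\alpha d^2\ge8$ holds at every step of Part 2.

Fix an outcome that avoids these events. Every unit tensor $b$ in one of the subspaces is within $\varepsilon$ of a net point $\tilde b$, and

$$\|G_b-G_{\tilde b}\|_F\le3^J\sqrt d\,|\mathcal E|^{J/2}\varepsilon=\tfrac126^{-J}\sqrt d.$$

Thus $\psi(G_b)\ge\frac126^{-J}\sqrt d$, and $\|G_b\|_1\ge\frac1436^{-J}d$. □
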